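\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\NTK}{\mathrm{NTK}}
\newcommand{\NTKd}{\mathrm{NTK}_{(d)}}
\DeclareMathOperator{\rank}{rank}

\title{Capacity of the Depth-induced NTK:\\ A Sharp Threshold for Arbitrarily Deep Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural tangent kernel (NTK) theory needs a kernel matrix that is nonsingular at initialization, and it usually obtains one from width. The depth-induced NTK was proposed in the hope that depth can do the same job once hidden layers are connected to the output by shortcuts. We determine exactly how far this is possible for ReLU and Leaky ReLU networks with Gaussian weights. For ReLU, width $n$ and any depth $L\ge n$, the kernel matrix of $N$ separated inputs of dimension $O(n)$ passes from nonsingular to singular at
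\[
N=(3\sqrt{2\pi}+o(1))\,n^2\log^{3/2}n ,
\]
although the network has about $n^2L$ weights. For smaller polynomial depths, one factor $\log n$ becomes $\log L$. Unlimited depth is therefore worth only $\Theta(\log^{3/2}n)$ layers of independent weights. The upper bound counts the neurons that change sign on the data, using a free energy of the hidden representation where depth is comparable to width. The lower bound shows that both the incoming and the outgoing weights of these neurons can be used in full.
\end{abstract}

\noindent\textbf{Keywords:} depth-induced NTK, over-parameterization, spectrum, interpolation threshold, random networks

\section{Introduction}

A neural network trained near its initialization behaves like kernel regression with its neural tangent kernel (NTK)~\cite{jacot,lazy}. Such training can fit arbitrary labels only if the kernel matrix is nonsingular, and much effort has gone into finding the smallest networks for which it is. For $N$ samples, Nguyen et al.~\cite{nguyen} need one layer of width nearly linear in $N$. Montanari and Zhong~\cite{montanari} show that a two-layer network needs only a nearly linear number of weights. Bombari et al.~\cite{bombari} reach width $\sqrt N\,\mathrm{polylog}\,N$ for smooth networks of any fixed depth. In all these results the over-parameterization comes from width.

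Counting weights suggests that depth could supply it instead, since a network of width $n$ and depth $L$ has about $n^2L$ of them. Depth does play this role under specially designed initializations~\cite{lee} and in residual architectures~\cite{e,chizat}. For ordinary random layers, Zhang et al.~\cite{zhang} and Tian et al.~\cite{tian} proposed to connect the hidden layers to the output by shortcuts, so that a kernel accumulates over layers as it otherwise would over neurons. Tian et al.\ call the result the depth-induced NTK, and argue that it escapes the degeneration of the usual kernel at large depth. Their proposal raises a basic question: \emph{on how many samples can an arbitrarily deep random network of width $n$ have a nonsingular kernel?}

There are reasons to expect fewer than the weight count allows. Angles between inputs shrink with depth~\cite{hayou,jakub}, and many deep neurons are on for all inputs or off for all inputs~\cite{balduzzi,steinwart}. The rank of the kernel, also known as the batch functional dimension~\cite{glmw}, is observed to fall short of its maximum more often as depth grows~\cite{glr}. Turning these observations into a threshold meets two obstacles. (1) At depth comparable to $n$, the angles and the kernel no longer concentrate~\cite{jakub,hanin}. A union bound over pairs of inputs then gives an error larger than the main term. (2) Near the threshold, every single layer has too few weights, and most of the relevant neurons separate only a polynomially small fraction of the data from the rest. Nonsingularity must be assembled from polynomially many dependent layers, with no constant-factor loss.

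In this paper, we overcome both obstacles and find the threshold. It is
\begin{equation}\label{eq:Nstar}
N_*=c_\alpha\,n^2\sqrt{\log n}\;\log\min\{L,n\},
\end{equation}
where $c_0=3\sqrt{2\pi}$ for ReLU and $c_\alpha=6\sqrt{2\pi}\,(1+\alpha^2)/(1-\alpha)^2$ for Leaky ReLU of slope $\alpha\in(0,1)$. Table~\ref{tab} compares this with earlier bounds.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Result} & \textbf{Depth} & \textbf{Nonsingular if} & \textbf{Singular if}\\
\midrule
Counting weights & any & -- & $N>nd+n^2L$\\
Nguyen et al.~\cite{nguyen} & fixed & $N\le n/\mathrm{polylog}\,N$ & --\\
Montanari and Zhong~\cite{montanari} & one hidden layer & $N\le nd/\mathrm{polylog}(nd)$ & $N>nd$\\
Bombari et al.~\cite{bombari} & fixed & $N\log^8N=o(n^2)$ & --\\
Theorem~\ref{thm:main} & $n^{\Omega(1)}$, unbounded & $N\le(1-\varepsilon)N_*$ & $N\ge(1+\varepsilon)N_*$\\
\bottomrule
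\end{tabular}
\caption{The NTK of a random network of width $n$ on $N$ inputs of dimension $d$. Each result has its own assumptions on the data and the activation.}
\label{tab}
\end{table}

We make three contributions.
\begin{itemize}
\item \textbf{Upper Bound on the Rank.} On polynomially many inputs, only $O(n\log^{3/2}n)$ neurons of an infinitely deep random network change sign. This bounds the rank of the kernel at all depths and on arbitrary data (Theorem~\ref{thm:upper}).
\item \textbf{Positivity of the Smallest Eigenvalue.} On separated data the kernel is nonsingular up to the same threshold, including its constant (Theorem~\ref{thm:lower}).
\item \textbf{Consequences for Training.} We obtain the training error of kernel regression on random labels, and a lower bound on the number of sign-changing neurons that interpolation requires (Corollary~\ref{cor}).
\end{itemize}

Section~\ref{sec:pre} fixes the model, Section~\ref{sec:main} states the theorems and derives them from lemmas, and Section~\ref{sec:end} lists open questions. The appendices prove the lemmas.

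\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\one_T$ for the indicator vector of a set, and $\circ$ for the entrywise product. Limits are taken as $n\to\infty$, and $N,d,L$ may depend on $n$. Put
\[
\Lambda=\log n,\qquad L_*=\min\{L,n\}.
\]
Constants $c,C>0$ depend only on $\alpha$ and on parameters declared fixed, and $\tO$ hides powers of $\Lambda$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. It holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $O(n^{-B})$ for any prescribed $B$, where implied constants may depend on $B$. Polynomially many events of the second kind may be intersected.

The activation is $\phi(s)=\max\{s,\alpha s\}$ with fixed $\alpha\in[0,1)$. We use the constants
\[
\mu=\frac{1+\alpha^2}{2},\qquad \beta=\frac{(1-\alpha)^2}{3\pi(1+\alpha^2)},\qquad \kappa=\frac{\sqrt{2/\pi}}{\beta},\qquad
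\nu=\begin{cases}1/2,&\alpha=0,\\ 1,&\alpha>0,\end{cases}
\]
so that $c_\alpha=2\nu\kappa$. The inputs $x_1,\dots,x_N\in\R^d$ are nonzero and independent of the weights.

\begin{definition}
For $0<\delta\le1$, the inputs are \textbf{$\delta$-separated} if the unit vectors $x_i/\|x_i\|$ have pairwise distances at least $\delta$.
\end{definition}
Polynomially many standard Gaussian inputs are w.h.p.\ $n^{-o(1)}$-separated whenever $d\to\infty$, because two random directions are within distance $\delta$ with probability at most $(C\delta)^{d-1}$.

\subsection{Shortcut-related Network Architecture and Its Kernels}
We use the network of~\cite{tian}, with $K$ shortcuts at spacing $\hbar$ and depth $L=K\hbar$:
\begin{equation}\label{eq:net}
z^0(x)=x,\qquad z^l(x)=\phi(\W^lz^{l-1}(x))\in\R^n,\qquad f(x)=\frac1{\sqrt{d+Kn}}\sum_{k=0}^K\one^\top z^{k\hbar}(x).
\end{equation}
All weights are independent, and those of $\W^l$ have law $\mathcal N(0,\sigma_l^2)$ with arbitrary $\sigma_l>0$. Up to a term without weights, $K=1$ gives a plain fully connected network. The tangent kernel and the depth-induced kernel of~\cite{tian} are the $N\times N$ matrices
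\begin{align*}
\NTK(i,j)&=\sum_{l=1}^L\big\langle\nabla_{\W^l}f(x_i),\nabla_{\W^l}f(x_j)\big\rangle,\\
\NTKd(i,j)&=\sum_{k=1}^K\big\langle(\W^{k\hbar})^\top\nabla_{\W^{k\hbar}}f(x_i),(\W^{k\hbar})^\top\nabla_{\W^{k\hbar}}f(x_j)\big\rangle .
\end{align*}
The rank of $\NTK$ is that of the Jacobian of $(f(x_i))_{i\in[N]}$ in the weights. The features of $\NTKd$ are a common linear image of the gradients, so $\rank\NTKd\le\rank\NTK$.

\subsection{Gates and Switching Neurons}
\begin{definition}
The \textbf{gate vector} $\gamma\in\{\alpha,1\}^N$ of a neuron has $\gamma_i=1$ if its pre-activation on $x_i$ is positive, and $\gamma_i=\alpha$ otherwise. The neuron \textbf{switches} if $\gamma$ is not constant.
\end{definition}
Let $\D_i^l$ be the diagonal matrix of the gates of layer $l$ on $x_i$. The \emph{gated network} is obtained from~\eqref{eq:net} by freezing these matrices and setting $z_i^l=\D_i^l\W^lz_i^{l-1}$ for arbitrary weights. Its outputs are polynomials in the weights. Almost surely they agree with $f(x_i)$ near the actual weights, so the two Jacobians coincide there.

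The gates do not depend on the $\sigma_l$, and we take $\sigma_l=1$ when studying them. We also extend the weights to an infinite sequence of layers. Write
\[
u_i^l=z^l(x_i)/\|z^l(x_i)\|,\qquad r_{ik}^l=\|u_i^l-u_k^l\|,\qquad D_l=\max_{i,k}r_{ik}^l .
\]
W.o.p.\ these are defined for all $l\le n^2$ when $N$ is polynomial in $n$. Pairs at distance zero share all later gates and are ignored in distance estimates.

\section{Main Results}\label{sec:main}

\subsection{Capacity of the Depth-induced NTK}

\begin{theorem}[Sharp Threshold]\label{thm:main}
Fix $a,\varepsilon>0$, and consider the network~\eqref{eq:net} under the following conditions:
\begin{itemize}
\item[(1)] $L\ge n^a$ and $\hbar\le2^{n/2}$;
\item[(2)] $d=o(n\Lambda^{3/2})$;
\item[(3)] the inputs are $n^{-o(1)}$-separated and $N\ge n$.
\end{itemize}
Then w.h.p.
\[
\lambda_{\min}(\NTK)>0\ \text{ if }N\le(1-\varepsilon)N_*,\qquad
\lambda_{\min}(\NTK)=0\ \text{ if }N\ge(1+\varepsilon)N_* .
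\]
If $N\le n^{2+o(1)}$, then w.h.p.\ $\rank\NTK=(1+o(1))\min\{N,N_*\}$. All these statements hold for $\NTKd$ when $\hbar=1$, and the singularity statement holds for $\NTKd$ with any $\hbar$.
\end{theorem}

Theorem~\ref{thm:main} places no upper bound on the depth. The bound on $\hbar$ only prevents a ReLU network from dying before it reaches a shortcut. For ReLU and $L\ge n$, solving $N=N_*$ gives the critical width
\[
n=(1+o(1))\Big(\frac{2}{3\sqrt\pi}\Big)^{1/2}\frac{\sqrt N}{\log^{3/4}N}.
\]

The factors in~\eqref{eq:Nstar} arise as follows. At layer $l\ll n$, the inputs are at mutual distance about $1/(\beta l)$. When $N\approx n^2$, about $\kappa n\sqrt\Lambda/l$ neurons of that layer have at least $n$ inputs on each side. Each contributes $\nu n$ incoming and $\nu n$ outgoing weights to the rank, and the other neurons contribute almost nothing. The harmonic sum over $l$ is cut off near $l=n$ by finite-width fluctuations.

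\medskip\noindent\textit{Proof.} We use Theorems~\ref{thm:upper} and~\ref{thm:lower} below. Here $N_*=\Theta(n^2\Lambda^{3/2})$, $nd=o(N_*)$ and $\log(\delta L_*)=(1-o(1))\log L_*$. Theorem~\ref{thm:lower} gives nonsingularity. Theorem~\ref{thm:upper} with $A=2$, applied to $\lceil(1+\varepsilon)N_*\rceil$ of the inputs, gives singularity. The rank formula follows from Theorem~\ref{thm:upper} for all the inputs and Theorem~\ref{thm:lower} for a subset. \hfill$\blacksquare$

\subsection{Upper Bound on the Rank}

\begin{theorem}[Rank at Every Depth]\label{thm:upper}
Fix $A\ge2$. For any $N\le n^{A+o(1)}$ inputs and any $K$ and $\hbar$, w.h.p.
\[
\rank\NTKd\le\rank\NTK\le nd+\sqrt{A-1}\,N_*+o(n^2\Lambda^{3/2}).
\]
\end{theorem}

The proof counts the switching neurons and then bounds the rank by their number. It uses four lemmas.

\begin{lemma}\label{lem:dist}
Let $N\le n^A$ with $A$ fixed. W.o.p., for all $i\ne k$ and $1\le l\le n/\Lambda$,
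\[
1/r_{ik}^l=\big(1/r_{ik}^0+\beta l+O(\log 2l)\big)\exp\big(O(\sqrt{l\Lambda/n})\big).
\]
Moreover, w.o.p.\ $D_l\le C\max\{1/l,\Lambda/n\}$ for all $1\le l\le n^2$.
\end{lemma}
Lemma~\ref{lem:dist} is a finite-width form of the known $1/l$ decay of angles~\cite{hayou,jakub}.

\begin{lemma}\label{lem:prob}
Let $u_1,\dots,u_N$ be unit vectors with diameter $D\le1$, let $g$ be standard Gaussian, and put $\Phi=\E\max_i\langle g,u_i\rangle$. Then $\Phi\le D\sqrt{\log N}$, and the numbers $\langle g,u_i\rangle$ take both signs with probability at most $\sqrt{2/\pi}\,\Phi/(1-D^2/2)$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:count}
Let $n\le N\le n^A$ with $A$ fixed. W.h.p.\ no neuron beyond layer $Cn\Lambda$ switches, and the number of switching neurons in the first $L$ layers is at most
\[
\kappa n\sqrt{\log N}\,\log L_*+o(n\Lambda^{3/2}).
\]
\end{lemma}
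Lemma~\ref{lem:count} is the main step. For the layers between $n/\Lambda$ and $Cn\Lambda$, the first two lemmas give only $O(n\Lambda^{5/2})$. Appendix~\ref{app:B} improves this to $O(n\Lambda^{4/3})$ in expectation on an event of overwhelming probability.

\begin{lemma}\label{lem:rank}
Consider a gated network with at most $S$ switching neurons, none of them beyond layer $l'\le L$. Let $1\le l_0\le\min\{l',n\}$ and $w\le n$, and suppose that each layer in $[l_0,l']$ has at most $w$ neurons with nonzero gate vector. Then at all weights the Jacobian has rank at most $nd+n^2l_0+(2w+1)S$.
\end{lemma}
Lemma~\ref{lem:rank} is deterministic. Its proof in Appendix~\ref{app:C} uses the change of state variables familiar from time-varying linear systems~\cite{dewilde}.

\medskip\noindent\textbf{Finishing the Proof of Theorem~\ref{thm:upper}.}
Put $l_0=\lceil\Lambda\rceil$. The claim is trivial unless $N\ge n^2$ and $L>l_0$. Call a switching neuron \emph{rare} if one of its gate values is taken on at most $n/\Lambda$ inputs, and delete those inputs for every rare neuron. By Lemma~\ref{lem:count}, this removes $O(n^2\sqrt\Lambda)$ rows of the Jacobian. The rare neurons do not switch on the remaining inputs.

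Let $S$ count the other switching neurons. Sample $N'=\lceil N\Lambda^2/n\rceil$ of the original inputs with replacement, independently of the weights. Each of the $S$ neurons fails to switch on this sample with probability at most $2e^{-\Lambda}$, so w.h.p.\ all but $o(S)$ of them do switch. Since $n\le N'\le n^{A-1+o(1)}$, Lemma~\ref{lem:count} for the sample gives
\[
S\le\kappa n\sqrt{(A-1)\Lambda}\,\log L_*+o(n\Lambda^{3/2}).
\]
Let $l'=\min\{L,\lceil Cn\Lambda\rceil\}$. By Lemmas~\ref{lem:dist} and~\ref{lem:prob} and the Chernoff bound, each layer in $[l_0,l']$ has $o(n)$ switching neurons. It also has $(\nu+o(1))n$ neurons with nonzero gate on $x_1$. Lemma~\ref{lem:rank} therefore applies to the remaining inputs with $w=(\nu+o(1))n$. As $c_\alpha=2\nu\kappa$, the theorem follows. \hfill$\blacksquare$

\medskip\noindent\textbf{Discussions on Theorem~\ref{thm:upper}.}
Theorem~2 of~\cite{tian} asserts that $\lambda_{\min}(\NTKd)=\Omega(d)$ for Leaky ReLU, with no hypothesis relating $N$ to the width. Such a hypothesis is needed even as $K\to\infty$. For $d=n$ and $N=n^3$ Gaussian inputs, w.h.p.\ all but a vanishing fraction of the eigenvalues are zero, whatever $K$ is. The norm constraint on the weights in~\cite{tian} does not change this. It can be met by rescaling each $\W^l$, and our bound depends only on the gates.

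\subsection{Positivity of the Smallest Eigenvalue}

\begin{theorem}[Nonsingularity up to the Threshold]\label{thm:lower}
Fix $\varepsilon>0$. Suppose that the inputs are $\delta$-separated, $\hbar\le2^{n/2}$, and
\[
n\le N\le c_\alpha n^2\sqrt\Lambda\,\big(\log(\delta L_*)-\varepsilon\Lambda\big).
\]
Then w.h.p.\ the Jacobian with respect to $\W^2,\dots,\W^L$ has rank $N$.
\end{theorem}

Theorem~\ref{thm:lower} implies $\lambda_{\min}(\NTK)>0$. Since $\W^2,\dots,\W^L$ are almost surely invertible, it also implies $\lambda_{\min}(\NTKd)>0$ when $\hbar=1$.

We start from a genericity argument, as in~\cite{karhadkar,bona}. There are finitely many arrays of gates, and each minor of the corresponding Jacobians is a polynomial in the weights. Almost surely the actual weights are a root of none of the nonzero polynomials in this finite family. It is thus enough to keep the random gates and to exhibit \emph{any} weights at which the gated network has full rank. We choose weights that sort half of the inputs into bins on the forward pass and the other half on the backward pass.

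Fix $\zeta>0$, small in terms of $\varepsilon$. Let $\ell_0,\dots,\ell_5$ be the integer parts of
\[
n^{\zeta}/\delta,\quad n^{2\zeta}/\delta,\quad n^{3\zeta}/\delta,\quad n^{-3\zeta}L_*,\quad n^{-2\zeta}L_*,\quad n^{-\zeta}L_* .
\]
They increase, because the hypothesis forces $\delta L_*>n^\varepsilon$. \emph{Block $k$} consists of the layers in $(\ell_{k-1},\ell_k]$. Up to $o(1)$, the sum of $1/l$ equals $h=\log(\delta L_*)-6\zeta\Lambda$ over block~3 and $\zeta\Lambda$ over each other block. By Lemma~\ref{lem:dist}, w.o.p.\ each layer $l\in[\ell_0,\ell_5+1]$ is \emph{regular}, meaning that $|\beta l\,r_{ik}^{l-1}-1|\le n^{-\zeta/3}$ for all $i\ne k$.

\begin{lemma}\label{lem:gate}
Condition on the layers preceding a regular layer $l$. A neuron of layer $l$, with gate vector $\gamma$, has a \emph{threshold} $t\in\R$, determined by its incoming weights, with the following properties.
\begin{itemize}
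\item[(a)] $\Pp(|t|\le s)=(1+o(1))\,s/(\sqrt\pi\beta l)$ for $0<s\le\sqrt{2\Lambda}$.
\item[(b)] Given $t$ with $|t|\le1/10$, we have $\Pp(\gamma_i\ne\gamma_k)\ge0.49$ for $i\ne k$, and $\Pp(\langle v,\gamma\rangle\ne0)\ge1/20$ for each $v\ne0$.
\item[(c)] For each fixed $B$ there is a constant $k_0$ as follows. Let $T\subseteq[N]$ have $|T|\le n\Lambda^2$. Let $U\subseteq\R^T$ be a $k_0$-dimensional subspace whose nonzero vectors all have at least $n/\Lambda$ nonzero entries. Given $t$ with $|t|\le\sqrt{2(1-\zeta)\Lambda}$, we have $\Pp(\gamma|_T\perp U)\le n^{-B}$.
\end{itemize}
\end{lemma}
Lemma~\ref{lem:gate} is proved in Appendix~\ref{app:D}. The set $T$ in (c) may be larger than the width, so its gates are far from jointly independent.

Call a neuron \emph{central} if $|t|\le1/10$, and \emph{useful} if $|t|\le\sqrt{2(1-\zeta)\Lambda}$. Call it a \emph{wire} if it is not useful and its gate vector is constant and nonzero. In the gated network, wires can copy signals and form any linear combinations of the preceding layer. Put
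\[
m'=\lfloor(1-\zeta)\kappa n\sqrt\Lambda\,h\rfloor,\qquad m=(1-\zeta)m',\qquad w=\lfloor(\nu-30\zeta)n\rfloor .
\]
By Lemmas~\ref{lem:prob} and~\ref{lem:gate}(a) and the Chernoff bound, w.o.p.\ each layer $l\in[\ell_0,\ell_5+1]$ has at least $(\nu-\zeta)n$ wires and at least $cn/l$ central neurons, and block~3 has at least $m'$ useful neurons. In particular, every block has at least $cn\Lambda$ central neurons. For small $\zeta$, the hypothesis of Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:fit}
N\le2(1-\zeta)wm .
\end{equation}

\begin{lemma}\label{lem:uniform}
There is a constant $k_0$ such that w.h.p.\ the following holds for all $T\subseteq[N]$ with $|T|\le m$. The gate vectors of the useful neurons of blocks 2 and 3, restricted to $T$, span a subspace of $\R^T$ of codimension less than $k_0$.
\end{lemma}
Uniformity in $T$ is needed because the backward bins depend on later layers.

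\begin{lemma}\label{lem:sort}
W.o.p.\ the following holds for each of blocks 1 and 4, traversed in either direction, and for every $H\subseteq[N]$. There is a partition $H=T_1\cup\dots\cup T_w\cup H'$, possibly with empty parts, such that
\[
|T_k|\le m,\qquad |H'|\le\big(|H|-(1-\zeta)wm\big)_+ ,
\]
and there are weights under which the gated block turns the constant signal $\one$ into $w+1$ signals that agree on $H$ with the indicators of the parts. These weights leave three wires free in each layer, and use only wires in the first and last layers of the block.
\end{lemma}
Lemmas~\ref{lem:uniform} and~\ref{lem:sort} are proved in Appendix~\ref{app:E}.

\medskip\noindent\textbf{Finishing the Proof of Theorem~\ref{thm:lower}.}

\textbf{Step 1. A spanning family.} Apply Lemma~\ref{lem:sort} to block~1 with $H=[N]$, obtaining $T_1,\dots,T_w,H'$. Apply it to block~4, traversed backward, with $H=H'$. By~\eqref{eq:fit}, this partitions $H'$ into $T_1',\dots,T_w'$ with nothing left over. Let $V\subseteq\R^N$ be spanned by
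\begin{equation}\label{eq:cols}
\one_{T_k}\circ\gamma\quad\text{and}\quad\one_{T'_k}\circ\gamma ,
\end{equation}
where $k\in[w]$ and $\gamma$ ranges over the useful neurons of blocks 2 and 3. The $2w$ bins partition $[N]$, so $V$ has codimension at most $2wk_0=O(n)$ by Lemma~\ref{lem:uniform}.

The space $V$ is determined before block~5. Add the gate vectors of the central neurons of block~5 one at a time. By Lemma~\ref{lem:gate}(b), each raises the dimension with conditional probability at least $1/20$ until the dimension is $N$. There are at least $cn\Lambda$ trials, so w.h.p.\ the resulting family spans $\R^N$.

\textbf{Step 2. Choice of weights.} Keep the actual weights in the first $\ell_0$ layers, and take a wire of layer $\ell_0$ as the only source for the later layers. Its value on each input is nonzero. Dividing the rows of the Jacobian by these values, we may treat the source as the constant signal $\one$.

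Block~1 computes $\one_{T_1},\dots,\one_{T_w}$ and $\one_{H'}$. Through blocks 2 and 3, wire $k$ carries $\one_{T_k}$. Three further wires carry $\one$, $\one_{H'}$ and an accumulator that starts at zero. Every useful neuron of blocks 2 and 3 reads $\one_{H'}$ and adds its output to the accumulator.

In block~4, use the transposes of the weights from Lemma~\ref{lem:sort}. Gate matrices are diagonal, so on $x_i$ this block maps the values $y_1,\dots,y_w$ of the wires to $\sum_k\chi_k(i)y_k$, where $\chi_k=\one_{T'_k}$ on $H'$. Add this sum to the accumulator. Every central neuron of block~5 also adds its output to the accumulator. All other weights in layers $\ell_0+1,\dots,\ell_5+1$ are zero.

\textbf{Step 3. The Jacobian.} Differentiate the final value of the accumulator. For a useful neuron of blocks 2 and 3, the weight from wire $k$ into the neuron gives the column $\one_{T_k}\circ\gamma$. The weight from the neuron into wire $k$ gives, up to a nonzero constant, $\one_{H'}\circ\gamma\circ\chi_k=\one_{T_k'}\circ\gamma$. For a central neuron of block~5, the weight from the constant wire gives $\gamma$. These are the vectors of Step~1, so the accumulator has a nonzero $N\times N$ minor.

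Let $l^*$ be the first multiple of $\hbar$ exceeding $\ell_5+1$. Then $l^*\le\min\{L,n+2^{n/2}\}$. Except with probability $Nl^*2^{-n}=o(1)$, no $\D_i^l$ with $l\le l^*$ is zero. Feed the accumulator into every neuron of layer $\ell_5+2$, set all further weights up to layer $l^*$ to one, multiply $\W^{l^*}$ by a scalar $\lambda$, and set the later weights to zero. The output on $x_i$ is now the accumulator times $\lambda\pi_i$, with $\pi_i>0$, plus terms that do not involve $\lambda$. The corresponding minor is a polynomial in $\lambda$ with nonzero coefficient of $\lambda^N$. The genericity argument completes the proof. \hfill$\blacksquare$

\subsection{Consequences for Training}

\begin{corollary}[Limits of Training with an Invariant Kernel]\label{cor}\
\begin{itemize}
\item[(1)] Assume the conditions of Theorem~\ref{thm:main} and $N\le n^{2+o(1)}$. For independent standard Gaussian labels $y$, w.h.p.
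\[
\min_{v\in\R^N}\tfrac1N\|\NTK\,v-y\|^2=(1-N_*/N)_++o(1).
\]
\item[(2)] For any inputs and almost every $y\in\R^N$, every network~\eqref{eq:net} that interpolates $y$ has at least $(N-nd-n^2)/(2n+1)$ switching neurons.
\end{itemize}
\end{corollary}
\noindent\textit{Proof.} In (1), the squared residual is chi-squared with $N-\rank\NTK$ degrees of freedom. For (2), apply Lemma~\ref{lem:rank} with $l_0=1$, $l'=L$ and $w=n$. A gated network with fewer switching neurons has Jacobian rank below $N$ everywhere, so its image is null by Sard's theorem. There are finitely many arrays of gates. \hfill$\blacksquare$

\medskip
Thus, for $d=O(n)$ and polynomial $N\gg n^2\Lambda^{3/2}$, any training method that interpolates generic labels must create far more switching neurons than the $O(n\Lambda^{3/2})$ present at initialization.

\section{Conclusions and Prospects}\label{sec:end}

We found the asymptotically exact number of samples on which a deep Gaussian ReLU or Leaky ReLU network has a nonsingular tangent kernel. Over polynomial depths it grows like the logarithm of the depth, and it saturates when the depth reaches the width. Shortcuts to the output do not move the threshold. A kernel theory in which depth replaces width must therefore change the initialization, the activation or the architecture, as in~\cite{lee,e,chizat}.

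Several questions remain open. Theorem~\ref{thm:lower} gives no quantitative bound on the smallest eigenvalue. For $\NTKd$ with $\hbar\ge2$ we proved only the upper bound. Our error terms decay like powers of $\log n$, so the constant may not be visible at practical widths. Finally, for smooth activations the exact rank is a poor measure of degeneracy, and the natural counterpart of Theorem~\ref{thm:upper} would count the eigenvalues above an inverse polynomial level.

\appendix
\section*{Appendix}

\section{Proofs of Lemmas~\ref{lem:dist} and~\ref{lem:prob}}\label{app:A}

\textit{Proof of Lemma~\ref{lem:dist}.} Let $u,u'$ be unit vectors at distance $r$ and angle $\theta$. For a standard Gaussian matrix $\W$, put $y=\phi(\W u)$ and $y'=\phi(\W u')$. The distance $r'$ between their directions satisfies
\begin{equation}\label{eq:dist}
r'^2=\frac{\|y-y'\|^2-(\|y\|-\|y'\|)^2}{\|y\|\,\|y'\|}.
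\end{equation}
The arc-cosine formula~\cite{cho} gives $\E\langle y,y'\rangle=n\mu[\cos\theta+3\beta(\sin\theta-\theta\cos\theta)]$. Hence
\begin{equation}\label{eq:q}
\E\|y-y'\|^2=n\mu r^2q(r),\qquad q(r)=1-\frac{6\beta(\sin\theta-\theta\cos\theta)}{r^2}=1-2\beta r+O(r^2),
\end{equation}
and $c\le q(r)<1$ on $(0,2]$. Each of
\[
\frac{\|y\|^2}{n\mu}-1,\qquad\frac{\|y'\|^2}{n\mu}-1,\qquad\frac{\|y-y'\|^2}{n\mu r^2}-q(r),\qquad\frac{\|y\|^2-\|y'\|^2}{nr}
\]
is an average of $n$ independent centered variables whose sub-exponential norms are bounded uniformly in $r$. By Bernstein's inequality, each is $O(\sqrt{\Lambda/n})$ w.o.p. Expanding the logarithm of~\eqref{eq:dist} gives $r'=r\sqrt{q(r)}\,e^{\chi}$ with $\chi=X+O(\Lambda/n)$, where $X$ is a bounded linear combination of the first three averages. Bernstein's inequality for martingales shows that w.o.p.\ the sum of $\chi$ over any $j\le n/\Lambda$ consecutive layers, among the first $n^2$, is $O(\sqrt{j\Lambda/n})$.

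Put $b(r)=(q(r)^{-1/2}-1)/r$, so that $b(r)\ge c$ and $b(r)=\beta+O(r)$. Iterating $1/r'=e^{-\chi}(1/r+b(r))$ gives
\[
1/r^l_{ik}=e^{O(\sqrt{l\Lambda/n})}\Big(1/r^0_{ik}+\sum_{j<l}b(r^j_{ik})\Big)\qquad(l\le n/\Lambda).
\]
This first yields $r_{ik}^l\le C/l$, and then the stated formula. For larger $l$, start the iteration at layer $l-\lfloor n/\Lambda\rfloor$. \hfill$\blacksquare$

\medskip\noindent\textit{Proof of Lemma~\ref{lem:prob}.} The Sudakov--Fernique inequality compares $\Phi$ with the expected maximum of $N$ independent $\mathcal N(0,D^2/2)$ variables, which is at most $D\sqrt{\log N}$. Write $u_i=c_iu_1+v_i$ with $v_i\perp u_1$, so that $c_i\ge1-D^2/2$ and $v_1=0$. The variable $b=\langle g,u_1\rangle$ is independent of the $\langle g,v_i\rangle$, and its density is at most $1/\sqrt{2\pi}$. If $b<0$, a sign change requires $(1-D^2/2)|b|\le\max_i\langle g,v_i\rangle$. This maximum has mean at most $\Phi$ by Jensen's inequality. The case $b>0$ is symmetric. \hfill$\blacksquare$

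\section{Proof of Lemma~\ref{lem:count}}\label{app:B}

Let $l_1=\lfloor n\Lambda^{-7/6}\rfloor$ and $l_2=\lceil C_2n\Lambda\rceil$, where $C_2$ is chosen in Step~4.

\medskip\noindent\textbf{Step 1. Layers up to $l_1$.} The first $\Lambda$ layers contain at most $n\Lambda$ neurons. For $\Lambda<l\le l_1$, Lemmas~\ref{lem:dist} and~\ref{lem:prob} bound the conditional switching probability in layer $l$ by $(1+o(1))\kappa\sqrt{\log N}/l$. The neurons of a layer are conditionally independent, and $n\sqrt{\log N}/l\ge\Lambda^{5/3}$. By the Chernoff bound, w.o.p.\ layer $l$ has at most $(1+o(1))\kappa n\sqrt{\log N}/l$ switching neurons. Summing over $l\le\min\{L,l_1\}$ gives the bound in the lemma. It remains to show that the layers in $(l_1,l_2]$ contribute $o(n\Lambda^{3/2})$ and that later layers contribute nothing.

\medskip\noindent\textbf{Step 2. Linearizing one layer.} Fix unit vectors $u_i$ with distances $r_{ik}$ and diameter $D\le\Lambda^2/n$. Put $R_{ik}=r_{ik}^2$ and $y_i=\phi(\W u_i)$, and let $R'_{ik}$ be the squared distances between the directions of the $y_i$. Let $b=\W u_1$, let $\D$ be its gate matrix, and let $\Pi$ project onto the orthogonal complement of $y_1=\D b$. Define
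\[
\M=\frac{\Pi\D}{\|y_1\|},\qquad \Delta_{ik}=\W(u_i-u_k),\qquad R^{\rm lin}_{ik}=\|\M\Delta_{ik}\|^2,\qquad
E_{ik}=\frac{\|y_i-y_k\|^2-\|\D\Delta_{ik}\|^2}{n\mu R_{ik}},
\]
with $\M=0$ if $y_1=0$. The symmetry $\W\mapsto-\W$ gives $\E\langle\D\W v,\D\W v'\rangle=n\mu\langle v,v'\rangle$ for all $v,v'$. Thus $\E E_{ik}=q(r_{ik})-1\le-\beta r_{ik}$ by~\eqref{eq:q}. Also $\E E_{ik}^2=O(1)$.

We claim that there is an event $\mathcal G$ of overwhelming probability on which $\|y_1\|^2\ge n\mu/2$ and, for all pairs,
\begin{equation}\label{eq:lin}
R^{\rm lin}_{ik}=R_{ik}(1+\tO(n^{-1/2})),\qquad E_{ik}=\tO(n^{-1}),\qquad R'_{ik}=R^{\rm lin}_{ik}+R_{ik}\big(E_{ik}+\tO(n^{-3/2})\big).
\end{equation}
Since $|\langle u_1,u_i-u_k\rangle|\le Dr_{ik}$, Bernstein's inequality gives w.o.p.
\[
\|y_1\|^2=n\mu+\tO(\sqrt n),\qquad\|\D\Delta_{ik}\|^2=R_{ik}(n\mu+\tO(\sqrt n)),\qquad\langle\D\Delta_{ik},y_1\rangle=\tO(\sqrt n\,r_{ik}).
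\]
This proves the first estimate. W.o.p.\ all entries of $\Delta_{ik}$ are at most $\Lambda r_{ik}$ in absolute value, and only $\tO(1)$ coordinates have $|b_j|\le\Lambda D$. Outside these coordinates, $y_i-y_k$ equals $\D\Delta_{ik}$. This proves the second estimate. It also gives
\[
\|y_i\|^2-\|y_k\|^2=2\langle y_i-y_k,y_1\rangle+\langle y_i-y_k,y_i+y_k-2y_1\rangle=2\langle\D\Delta_{ik},y_1\rangle+\tO(r_{ik}).
\]
Hence $\|y_i\|=\|y_1\|(1+\tO(n^{-3/2}))$ and
\[
(\|y_i\|-\|y_k\|)^2=\langle\D\Delta_{ik},y_1\rangle^2/\|y_1\|^2+\tO(R_{ik}n^{-1/2}).
\]
Substitution in~\eqref{eq:dist} proves the third estimate. By Cauchy--Schwarz, we also have $\E[E_{ik};\mathcal G]\le-\beta r_{ik}+O(n^{-2})$.

\medskip\noindent\textbf{Step 3. The linearized layer does not expand on average.} Let $g$ be an independent standard Gaussian vector. Put $\rho=\|\M g\|$ and $\bar\rho=\rho\,1\{\|y_1\|^2\ge n\mu/2\}$. Given $b$, the variable $\|\M^\top g\|$ has the same law as $\rho$. We claim that
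\begin{equation}\label{eq:rho}
\E\rho\le1,\qquad\E(\bar\rho-1)^2\le C/n,\qquad\E\sqrt\rho\le1-c/n .
\end{equation}
The first bound is an infinitesimal version of the fact that Gaussian linear maps preserve expected Grassmann angles~\cite{gotze}. To prove it, fix $\D\ne0$. Changing signs of coordinates of $b$, with $\D$ held fixed, does not change the singular values of $\M$. We may therefore treat $b$ as standard Gaussian. Conditioning on $g$ gives, for $s>0$,
\[
\frac{\sqrt{2\pi}}{2s}\,\E\big[\|\D g\|\,1\{|\langle g,\D b\rangle|\le s\}\big]\le1 .
\]
Now condition on $b$ instead and let $s\to0$. Fatou's lemma gives $\E[\|\D\Pi g\|/\|\D b\|]\le1$, as required.

Next,
\[
\|y_1\|^2(\rho^2-1)=\sum_j\D_{jj}^2(g_j^2-b_j^2)-\langle\D g,y_1/\|y_1\|\rangle^2 .
\]
The sum has independent centered terms, and the last term has bounded moments. This gives the second bound. It also shows that $\sqrt n(\sqrt\rho-1)$ has a nondegenerate Gaussian limit, so $\mathrm{Var}\sqrt\rho\ge c/n$. The third bound follows from $(\E\sqrt\rho)^2=\E\rho-\mathrm{Var}\sqrt\rho$.

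\medskip\noindent\textbf{Step 4. No switching after $l_2$.} For $l_1\le l\le l_2$, let $\mathcal E_l$ be the event that $D_{l_1}\le C/l_1$ and that, for all $j\in(l_1,l]$, we have $D_j\le\Lambda^2/n$ and $\mathcal G$ occurs in layer $j$. It is determined by the first $l$ layers and holds w.o.p.

Let $v_i$ be the component of $u_i$ orthogonal to $u_1$. Then $\M\Delta_{ik}=\M\W(v_i-v_k)$, and the vectors $\W v_i$ are independent of $b$. So $R_{ik}^{\rm lin}/R_{ik}$ is stochastically at most $\rho^2$. On $\mathcal G$, \eqref{eq:lin} gives
\[
(R'_{ik}/R_{ik})^{1/4}=(R_{ik}^{\rm lin}/R_{ik})^{1/4}+E_{ik}/4+\tO(n^{-3/2}).
\]
By~\eqref{eq:rho}, its expectation on $\mathcal G$ is at most $1-c/n$. Choosing $C_2$ large, we obtain
\begin{equation}\label{eq:small}
\E\big[(r_{ik}^{l_2})^{1/2};\mathcal E_{l_2}\big]\le n^{-2A-3}.
\end{equation}

Consider a pair with directions proportional to $u$ and $u+sv$, where $u,v$ are orthonormal. Put $b=\W u$, $g=\W v$ and $\Gamma=\max_j|g_j/b_j|$, and define $\rho$ from $b,g$ as above. If $s\Gamma<1$, the pair has equal gates, and the next value of $s$ is at most $s\rho/(1-s\Gamma)$. If the two vectors become parallel or both vanish, their gates agree forever. Successive layers give independent copies $(\rho_j,\Gamma_j)$. Put $Z_j=s\sum_{k\le j}\rho_1\cdots\rho_{k-1}\Gamma_k$. By induction, as long as $Z_j<1$, the gates agree for $j$ layers and $s_j\le s\rho_1\cdots\rho_j/(1-Z_j)$. The probability that they ever disagree is therefore at most
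\[
\E\sqrt{Z_\infty}\le\frac{\sqrt s\;\E\sqrt\Gamma}{1-\E\sqrt\rho}\le Cn^2\sqrt s .
\]
On $\mathcal E_{l_2}$ we have $s\le2r_{ik}^{l_2}$. By~\eqref{eq:small} and a union bound over pairs, w.h.p.\ no neuron after layer $l_2$ switches.

\medskip\noindent\textbf{Step 5. A free energy.} Put $\tau=1/(n\Lambda)$ and, for $\xi\in\R^N$,
\[
F(\xi)=\int_1^2\sigma\tau\log\sum_ie^{\xi_i/(\sigma\tau)}\,d\sigma,\qquad\text{so that}\quad0\le F(\xi)-\max_i\xi_i\le2\tau\log N\le\frac{2A}n .
\]
For a matrix $R$ of squared Euclidean distances, let $\Psi(R)=\E F(\xi)\ge0$, where $\xi$ is centered Gaussian with $\E(\xi_i-\xi_k)^2=R_{ik}$. This is well defined because $F(\xi+s\one)=F(\xi)+s$. Such matrices form a convex cone. Gaussian integration by parts, as in~\cite{chatterjee}, shows that along segments in this cone
\[
d\Psi=\sum_{i\ne k}Q_{ik}(R)\,dR_{ik},\qquad Q_{ik}(R)=-\tfrac14\E\,\partial_{ik}F(\xi).
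\]
The derivatives of $F$ are scaled cumulants of the Gibbs distributions proportional to $e^{\xi_i/(\sigma\tau)}$. In particular, $\partial_{ik}F\le0$ for $i\ne k$, and the absolute values of all derivatives of order $j\le4$ sum to $O(\tau^{1-j})$. Applying the same interpolation to $\partial_{ik}F$, we get
\begin{equation}\label{eq:Q}
Q_{ik}\ge0,\qquad\sum Q_{ik}\le\frac C\tau,\qquad\sum|Q_{ik}(R)-Q_{ik}(\tilde R)|\le\frac{C}{\tau^3}\max_{i,k}|R_{ik}-\tilde R_{ik}| .
\end{equation}

The function $G(s)=\Psi(s^2R)=\E F(s\xi)$ is convex. Hence
\begin{equation}\label{eq:Gp}
G'(1)=2\sum Q_{ik}R_{ik}\ge\big(G(1)-G(0)\big)_+\ge\big(\Psi(R)-2A/n\big)_+ .
\end{equation}
Let $\mathsf H(\lambda)\in[0,\log N]$ be the entropy of the distribution proportional to $e^{\lambda\xi_i}$, and let $\mathsf V(\lambda)$ be the variance of $\xi_i$ under it. Then $\mathsf H'=-\lambda\mathsf V$. With $\lambda=s/(\sigma\tau)$,
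\[
G''(s)=\E\int_1^2\frac{\mathsf V(\lambda)}{\sigma\tau}\,d\sigma=\E\int_1^2\frac{\sigma^2\tau}{s^2}\,\frac{d\,\mathsf H(\lambda)}{d\sigma}\,d\sigma\le\frac{4\tau\log N}{s^2}.
\]
This bound is the reason for averaging over $\sigma$. For $s\ge1/2$, it yields
\begin{equation}\label{eq:G}
G(s)\le G(1)+G'(1)(s-1)+8\tau\log N\,(s-1)^2 .
\end{equation}
For $0\le s<1/2$, convexity bounds the remainder by its value $G(0)-G(1)+G'(1)$ at zero. This is at most $2\tau\log N$, because $G'(1)\le\E\max_i\xi_i\le G(1)$. So~\eqref{eq:G} holds for all $s\ge0$.

\medskip\noindent\textbf{Step 6. Decay of the free energy.} Return to the setting of Step~2. A Gaussian vector with increments $R^{\rm lin}$ is $(\langle\M^\top g,\W v_i\rangle)_i$. Given $b$ and $g$, it is $\|\M^\top g\|$ times a Gaussian vector with squared increments $\|v_i-v_k\|^2\le R_{ik}$. As $\Psi$ is monotone and nonnegative, \eqref{eq:rho} and~\eqref{eq:G} give
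\[
\E[\Psi(R^{\rm lin});\mathcal G]\le\E G(\bar\rho)\le\Psi(R)+C/n^2 .
\]
On $\mathcal G$, the entries of $R'-R^{\rm lin}$ are $\tO(n^{-3})$, and those of $R^{\rm lin}-R$ are $\tO(n^{-5/2})$. By~\eqref{eq:lin} and~\eqref{eq:Q},
\[
\Psi(R')=\Psi(R^{\rm lin})+\sum Q_{ik}(R)R_{ik}E_{ik}+\tO(n^{-5/2}).
\]
The expectation of the sum on $\mathcal G$ is at most $-\beta\sum Q_{ik}R_{ik}^{3/2}+\tO(n^{-3})$. H\"older's inequality gives $\sum QR^{3/2}\ge(\sum QR)^{3/2}(\sum Q)^{-1/2}$. Together with~\eqref{eq:Q} and~\eqref{eq:Gp}, this shows that
\[
\E[\Psi(R');\mathcal G]\le\Psi(R)+C/n^2-c\sqrt\tau\,\big(\Psi(R)-2A/n\big)_+^{3/2}.
\]

Let $R^l$ be the squared distance matrix of layer $l$, and put $\psi_l=n\,\E[\Psi(R^l);\mathcal E_l]$. Lemma~\ref{lem:prob} gives $\psi_{l_1}=O(\Lambda^{5/3})$, and Jensen's inequality gives
\[
\psi_{l+1}\le\psi_l+\frac1n\Big(C-c\Lambda^{-1/2}(\psi_l-2A)_+^{3/2}\Big).
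\]
Take $C'$ large. Whenever $\psi_l\ge C'\Lambda^{1/3}$, we have $\psi_l-\psi_{l+1}\ge c\psi_l^{3/2}/(n\sqrt\Lambda)$, and hence
\[
\psi_l\le Cn\sqrt\Lambda\,\big(\sqrt{\psi_l}-\sqrt{\psi_{l+1}}\big).
\]
The terms before the first passage below $C'\Lambda^{1/3}$ therefore sum to $O(n\Lambda^{1/2+5/6})$. All later terms are at most $C'\Lambda^{1/3}+1$, and there are $O(n\Lambda)$ of them. Thus $\sum_{l=l_1}^{l_2}\psi_l=O(n\Lambda^{4/3})$.

By Lemma~\ref{lem:prob}, the expected number of switching neurons of layer $l+1$ on $\mathcal E_l$ is at most $\psi_l$. Markov's inequality shows that w.h.p.\ the layers in $(l_1,l_2]$ contain $o(n\Lambda^{3/2})$ of them. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:rank}}\label{app:C}

The layers after $l'$ add to the output a linear function of $z_i^{l'}$ that does not depend on $i$. It therefore suffices to bound the rank for $f_i=\sum_{l=1}^{l'}\langle a^l,z_i^l\rangle$, with the vectors $a^l$ treated as additional variables. Deleting neurons with zero gate vector, we may assume that the layers in $[l_0,l']$ have width exactly $w$.

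The minors of the Jacobian are continuous in the weights and gates, and adding a constant to all gates does not change which neurons switch. So we may assume that $\D_1^l\W^l$ is invertible for $l_0<l\le l'$. Put $P_{l_0}=I$, $P_l=\D_1^l\W^lP_{l-1}$ and $y_i^l=P_l^{-1}z_i^l$. Then
\[
y_i^l=y_i^{l-1}+\sum_{j}(\D_i^l-\D_1^l)_{jj}\,\langle c_{lj},y_i^{l-1}\rangle\,b_{lj},\qquad b_{lj}=P_l^{-1}e_j,\quad c_{lj}=(\W^lP_{l-1})^\top e_j,
\]
and only switching neurons contribute to the sum. With $\bar a^l=\sum_{k\ge l}P_k^\top a^k$,
\[
f_i=\sum_{l<l_0}\langle a^l,z_i^l\rangle+\langle\bar a^{l_0},z_i^{l_0}\rangle+\sum_{l>l_0}\langle\bar a^l,y_i^l-y_i^{l-1}\rangle .
\]
Locally, $(f_i)_i$ thus factors smoothly through two groups of variables. The first consists of $\W^1,\dots,\W^{l_0}$, $a^1,\dots,a^{l_0-1}$ and $\bar a^{l_0}$, which have at most $nd+n^2l_0$ entries. The second consists of $b_{lj}$, $c_{lj}$ and $\langle\bar a^l,b_{lj}\rangle$ for each switching neuron, which have at most $(2w+1)S$ entries in total. The chain rule completes the proof. \hfill$\blacksquare$

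\section{Proof of Lemma~\ref{lem:gate}}\label{app:D}

Write $u_i=u_i^{l-1}$ and $r=1/(\beta l)$. Let $\bar u$ be the mean of the $u_i$, put $e=\bar u/\|\bar u\|$, and let $v_i$ be the component of $u_i$ orthogonal to $e$. Centering the matrix of squared distances, and using $N\ge n$, gives
\[
\langle u_i-\bar u,u_k-\bar u\rangle=\tfrac12r^2\big(1\{i=k\}+O(n^{-\zeta/3})\big).
\]
Since $\langle u_i,e\rangle=1-O(r^2)$, the same estimate holds for $\langle v_i,v_k\rangle$. For a neuron with incoming weights $g$, define
\[
t=-\sqrt2\,\langle g,e\rangle/r,\qquad\eta_i=\langle g,v_i\rangle/\|v_i\| .
\]
The $\eta_i$ are standard Gaussian, independent of $t$, and have correlations at most $\vartheta=n^{-\zeta/4}$ in absolute value. We have $\gamma_i=1$ exactly when $\eta_i>t_i$, where $t_i=t(1+O(n^{-\zeta/3}))$ is determined by $t$. Part (a) follows from the definition of $t$.

Condition on $t$. For $\omega\in[0,1]$, we may write $\eta=\sqrt{1-\omega^2}\,\eta'+\omega\eta''$ with independent copies $\eta',\eta''$ of $\eta$.

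\medskip\noindent\textbf{Proof of (b).} We have $\Pp(\gamma_i\ne\gamma_k)=2p(1-p)+o(1)$, where $p=\Pp(\eta_1>t)\in[0.46,0.54]$. This gives the first claim.

Let $X$ count the indices in the support of $v$ at which $\eta$ and $\eta'$ give different gates. Its mean is continuous in $\omega$, zero at $\omega=0$, and at least $0.49$ at $\omega=1$. Choose $\omega$ with $\E X=1/4$. For $i\ne k$, the density of $(\eta_i',\eta_i'',\eta_k',\eta_k'')$ on $[-\Lambda,\Lambda]^4$ is at most twice the standard Gaussian density. The complement of this cube has probability $n^{-\Omega(\Lambda)}$. Hence $\E X(X-1)\le2(\E X)^2+o(1)$, and
\[
\Pp(X=1)\ge\E X-\E X(X-1)\ge1/10 .
\]
When $X=1$, at least one of the two gate vectors is not orthogonal to $v$. They have the same law, which proves (b).

\medskip\noindent\textbf{Proof of (c).} The idea is to choose $\omega$ so small that $\eta''$ can affect only a few gates, which are then nearly independent. Put $\theta=\zeta/20$ and $\omega=n^{\theta-1}e^{t^2/2}\le n^{\theta-\zeta}$. For $s\in\{1,\Lambda\}$, let
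\[
I_s=\{i\in T:|\sqrt{1-\omega^2}\,\eta_i'-t_i|\le s\omega\}.
\]
The indicators $X_i=1\{i\in I_s\}$ have means $p_i=\Theta(p)$, where $p=sn^{\theta-1}$.

\textbf{Step 1. Concentration.} We show that, for each $Y\subseteq T$ with $|Y|\ge n/\Lambda$, w.o.p.\ $|Y\cap I_s|$ is within a factor two of its mean. Fix an integer $q$. Consider a product of $2q$ factors $X_i-p_i$ involving $j$ distinct indices, of which $j_1$ occur exactly once. Its expectation is an analytic function of the off-diagonal correlations among these $j$ indices.

Each power of $X_i-p_i$ has the form $O(p)+O(1)X_i$. The expectation of a product of distinct $X_i$ is the integral of a Gaussian density over a box within distance $O(\sqrt\Lambda)$ of the origin. For complex correlations of modulus at most $1/\Lambda$, this density is at most $C_q$ times the standard one in modulus. So the analytic function is bounded by $C_qp^j$ on this polydisc.

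The function vanishes if an index occurring once is uncorrelated with all the others. Each monomial of its Taylor series therefore involves all $j_1$ such indices and has degree at least $j_1/2$. The Schwarz lemma bounds its actual value by $C_qp^j(\vartheta\Lambda)^{j_1/2}$. Put $\bar m=|Y|p\ge n^\theta/\Lambda$. Summing over all products and using $j\le q+j_1/2$, we obtain
\[
\E\Big(\sum_{i\in Y}(X_i-p_i)\Big)^{2q}\le C_q\,\bar m^{2q}\,(1/\bar m+\vartheta\Lambda)^q .
\]
Markov's inequality with large $q$ proves the claim, uniformly in $Y$.

\textbf{Step 2. Many disjoint bases.} A basis of $U$ gives vectors $a_i\in\R^{k_0}$, $i\in T$, such that $U$ consists of the vectors $(\langle\lambda,a_i\rangle)_{i\in T}$. The zero set of such a vector consists of all $i$ for which $a_i$ lies in some subspace spanned by at most $k_0$ of the $a_i$. So the vectors of $U$ have at most $(|T|+1)^{k_0}$ different supports.

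By Step~1, w.o.p.\ $|I_\Lambda|\le n^{2\theta}$ and every nonempty support meets $I_1$ in at least $n^{\theta/2}$ indices. The $a_i$ with $i\in I_1$ then still span $\R^{k_0}$ after fewer than $n^{\theta/2}$ of them are removed. Hence they contain $J=\lfloor n^{\theta/2}/k_0\rfloor$ disjoint bases. Condition on such an $\eta'$.

\textbf{Step 3. Anti-concentration.} W.o.p.\ all $|\eta''_i|<\Lambda$, and then the gates in $T\setminus I_\Lambda$ are determined by $\eta'$. In that case $\gamma|_T\perp U$ forces $Z=\sum_{i\in I_\Lambda}1\{\gamma_i=1\}\,a_i$ to take one prescribed value.

The covariance of $\eta''$ on $I_\Lambda$ has eigenvalues in $[1-\vartheta|I_\Lambda|,1+\vartheta|I_\Lambda|]$, and $\vartheta|I_\Lambda|^2=o(1)$. Its density is thus at most twice that of independent $\mathcal N(0,1+\vartheta|I_\Lambda|)$ variables. Under the latter law, the gates are independent, and those in $I_1$ take each value with probability at least $1/10$.

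We finish with the Fourier argument of Hal\'asz~\cite{halasz}. Each atom of $Z$ is at most the upper limit of the averages, over large balls, of
\[
|\E e^{\mathrm i\langle\lambda,Z\rangle}|\le\prod_{i\in I_1}\exp\big(-c\sin^2(\langle\lambda,a_i\rangle/2)\big).
\]
Keep only the $J$ bases and apply H\"older's inequality with exponent $J$. For each basis, the resulting function is periodic in the coordinates $\langle\lambda,a_i\rangle$, with mean
\[
\Big(\frac1{2\pi}\int_0^{2\pi}e^{-cJ\sin^2(s/2)}\,ds\Big)^{k_0}\le(C/\sqrt J)^{k_0}.
\]
Every atom is therefore $O(n^{-\theta k_0/4})$. Any $k_0>4B/\theta$ proves (c). \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:uniform} and~\ref{lem:sort}}\label{app:E}

Here, and in Step~1 of the proof of Theorem~\ref{thm:lower}, neurons are revealed in order, first the threshold and then the gates. We stop at the first layer that is not regular. The events that this happens, or that a count stated before~\eqref{eq:fit} fails, are discarded once and do not enter the union bounds over $T$.

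\medskip\noindent\textit{Proof of Lemma~\ref{lem:uniform}.} Fix $T$ with $|T|\le n/\Lambda$. By Lemma~\ref{lem:gate}(b), each central neuron of block~2 raises the dimension of the span of the restricted gate vectors with conditional probability at least $1/20$, until that span is $\R^T$. The probability that $cn\Lambda$ trials do not suffice is at most $e^{-c'n\Lambda}$. There are $e^{O(n)}$ such sets. Hence w.h.p.\ every nonzero vector of $\R^N$ orthogonal to all these gate vectors has more than $n/\Lambda$ nonzero entries. Condition on a realization with this property.

Take $k_0$ from Lemma~\ref{lem:gate}(c) with $B=4/\zeta$, and fix $T$ with $|T|\le m\le n\Lambda^2$. Continue with the first $m'$ useful neurons of block~3. While the codimension is at least $k_0$, Lemma~\ref{lem:gate}(c) applies to a subspace of the orthogonal complement. So each neuron fails to raise the dimension with conditional probability at most $n^{-B}$. At most $m$ neurons can raise it. If the final codimension is at least $k_0$, there were therefore at least $\zeta m'$ such failures, which has probability at most $2^{m'}n^{-4m'}$. There are at most $(N+1)^m\le n^{3m'}$ sets $T$, and the union bound tends to zero. \hfill$\blacksquare$

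\medskip\noindent\textit{Proof of Lemma~\ref{lem:sort}.} Each layer has at least $cn/l\ge cn^\zeta$ central neurons. By Lemma~\ref{lem:gate}(b) and Hoeffding's inequality, w.o.p.\ every pair of inputs is separated by at least $40\%$ of them, in every layer of the two blocks. The rest of the proof is deterministic and does not depend on the order of the layers.

Say that a neuron \emph{splits} a set $T$ with $|T|\ge2$ if each gate value is taken on at least $|T|/20$ of its elements. A neuron that does not split $T$ separates fewer than $10\%$ of its pairs. By averaging, at least $30\%$ of the central neurons of a layer split $T$. Hence any $c'n/l$ such sets can be split simultaneously by distinct neurons of layer $l$. To carry out a split, feed $\one_T$ to the neuron and to a wire. The indicators of the two parts are linear combinations of $\one_T$ and $\gamma\circ\one_T$, and are available to the next layer.

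First split $H$ until all parts, called chunks, have size at most $\zeta^2nm$. Since $|H|\le2nm$, there are $O(1)$ chunks. Process them one at a time. Split the current chunk until all its pieces have size at most $\zeta m$; it never has more than $20\zeta n$ pieces. Then pour the pieces into bins by adding their indicator signals. Close a bin as soon as it holds more than $(1-\zeta)m$ inputs, so that it holds at most $m$. Once $w$ bins are closed, pour all further pieces into $H'$. This gives the required partition and uses at most $w+20\zeta n+O(1)\le(\nu-\zeta)n-3$ wires.

It remains to check that the block is long enough. The procedure makes $O(n)$ splits. In each layer, either make $\lfloor c'n/l\rfloor$ splits or split every oversized part of the set being processed. The second case reduces the largest oversized part by a factor $19/20$, so it occurs $O(\Lambda)$ times in total. Excluding these layers and the two end layers, the block still has room for
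\[
c\,n\Lambda-O(\Lambda n^{1-\zeta})\gg n
\]
splits. The procedure therefore finishes, and the remaining layers copy its result. \hfill$\blacksquare$

\end{document}
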